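\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Playing against Hedge with a single adjustment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary splits one unit of penalty between two options in each round, and tries to maximize the total loss of a player who uses Hedge. According to Anagnostou and Lambrou, an optimal adversary is greedy in all rounds but one, so that the problem reduces to optimization in a single variable. We give a short and complete proof, based on the concavity of the player's bet as a function of the logarithm of the weight ratio. We then derive the error of the greedy plan, the solution for equal initial weights, and the list of optimal penalty patterns, where one case must be added to the published list.
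\end{abstract}

\section{Introduction}

\subsection{The game model}
A game lasts for $T$ rounds, numbered $0,\ldots,T-1$. In round $t$ a player divides a unit bet into parts $p_1^t,p_2^t$. An adversary chooses nonnegative penalties with $\ell_1^t+\ell_2^t=1$, and the player loses $p_1^t\ell_1^t+p_2^t\ell_2^t$.

\subsection{The player and Hedge}
The player follows the Hedge algorithm of Freund and Schapire \cite{FS}, with a parameter $0<\beta<1$ and positive initial weights:
\begin{equation}
p_i^t=\frac{w_i^t}{w_1^t+w_2^t},\qquad w_i^{t+1}=w_i^t\beta^{\ell_i^t}.
\label{eq:hedge}
\end{equation}
Allowing $\ell_1^t+\ell_2^t<1$ would not help the adversary, since adding a constant to both penalties raises the loss and changes no bet. We call the option with the larger bet the \emph{favorite}, breaking ties arbitrarily. A round is \emph{greedy} if the favorite receives the whole penalty.

\subsection{Previous results}
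Anagnostou and Lambrou \cite{AL} describe the optimal adversary for this game. In a \emph{transitional phase} it penalizes the initial favorite, and in a \emph{rotational phase} it penalizes the two options alternately. At most one penalty is non binary, and it occurs either in the first round or at the start of rotation \cite[Section~9]{AL}. The argument rests on five lemmas that compare particular plans, together with numerical examples. Most of the proofs are omitted or only indicated, and the passage to arbitrary plans \cite[Section~6.5]{AL} is a sketch. We know of no later proof.

Gravin, Peres and Sivan \cite{GPS} determine the adversary that maximizes the \emph{regret} of Hedge with two experts, where binary values suffice. Guo and Mu \cite{GM} find the optimal sequence of \emph{pure} actions against Hedge in $2\times2$ zero-sum games with equal initial weights. For general zero-sum games, Assos, Dagan and Daskalakis \cite{ADD} solve the continuous time problem, and they and Su and Vlatakis-Gkaragkounis \cite{SV} bound the discrete time optimum. These works do not determine the optimal fractional penalties.

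\subsection{New contributions}
Like the classification in \cite{AL}, our results concern two options.
\begin{enumerate}
\item We prove that a single adjustment suffices, for every $\beta$, $T$ and pair of initial weights (Theorem~\ref{thm:main}). The proof consists of three exchanges of two consecutive rounds and an inspection of the last non greedy round. It needs no recursion on $T$, no special functions and no result of \cite{AL}.
\item We deduce the error bound for the greedy plan and the solution for equal initial weights (Corollaries~\ref{cor:error} and~\ref{cor:equal}).
\item We determine which penalty pattern applies to which initial weight (Theorem~\ref{thm:patterns}). The rule given for this in \cite{AL} misses one pattern, as Example~\ref{ex:missing} shows.
\end{enumerate}
The two phases, the ideal rotating weights, the view of the game as a walk, and the principle that an adjustment should be made early all come from \cite{AL}. Recording only the gap between the two options is standard, and Step~3 of our main proof is a relative of the loop domination argument in \cite{GPS}.

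\section{The loss maximization problem}

\subsection{Problem formulation}
\begin{problem}\label{prob}
Given $T\ge1$, $\beta$ and initial weights $(w,1-w)$ with $1/2\le w<1$, find penalties that maximize $L=\sum_{t=0}^{T-1}(p_1^t\ell_1^t+p_2^t\ell_2^t)$ subject to (\ref{eq:hedge}).
\end{problem}

\subsection{A walk on the half line}
Let $\beta^{-y_t}$ be the ratio of the larger to the smaller weight in round $t$, and call $y_t\geq0$ the \emph{state}. The initial state is
\[
y_0=a=\frac{\ln(w/(1-w))}{\ln(1/\beta)}=n+\theta,\qquad n=\lfloor a\rfloor,\quad 0\le\theta<1 .
\]
The bet on the favorite is $1/2+g(y_t)$, where
\[
g(y)=\frac1{1+\beta^y}-\frac12=\frac12\tanh\frac{\eta y}2,\qquad \eta=\ln(1/\beta).
\]
Write the favorite's penalty as $(1+d_t)/2$, and call $d_t\in[-1,1]$ the \emph{step}. Then
\begin{equation}
y_{t+1}=|y_t-d_t|,\qquad L=\frac T2+S,\qquad S=\sum_{t=0}^{T-1}d_t\,g(y_t).
\label{eq:walk}
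\end{equation}
Thus the adversary chooses a \emph{plan} $(d_0,\ldots,d_{T-1})\in[-1,1]^T$ to maximize the \emph{gain} $S$. Round $t$ is greedy exactly when $d_t=1$.

The function $g$ is smooth, odd and strictly increasing, and it is strictly concave on $[0,\infty)$. Theorem~\ref{thm:main} uses nothing else about it. Jensen's inequality, with any spare weight placed at $0$, gives
\begin{equation}
\lambda g(x)+\mu g(y)<g(\lambda x+\mu y)\qquad(\lambda,\mu>0,\ \ \lambda+\mu\le1,\ \ x,y\ge0,\ \ x\ne y).
\label{eq:jensen}
\end{equation}

\section{Greedy rotation}
From a state $u\in[0,1]$, greedy play visits $u,1-u,u,\ldots$, and in $m$ rounds it gains
\[
G_m(u)=\lceil m/2\rceil\,g(u)+\lfloor m/2\rfloor\,g(1-u).
\]
The gain per cycle, $c(u)=g(u)+g(1-u)$, is strictly concave and symmetric about $1/2$. Hence $c$ is strictly decreasing on $[1/2,1]$, and $G_m$ is nondecreasing on $[0,1/2]$. The state $1/2$ corresponds to the ideal bet $1/(1+\sqrt\beta)$ of \cite{AL}.

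\section{How to locate the adjustment}

\subsection{A canonical optimal plan}
The optimal plans form a nonempty compact set. We fix its lexicographically largest element and call it the \emph{canonical plan}. No plan has a larger gain, and no lexicographically larger plan has the same gain. In particular $d_{T-1}=1$.

The steps leading from $y_t$ to $y_{t+1}$ are $y_t\pm y_{t+1}$, and the canonical plan takes the larger whenever it is admissible. So each of its rounds is of one of two kinds:
\[
\begin{array}{lll}
\text{a \emph{crossing}:} & y_t+y_{t+1}\le1, & d_t=y_t+y_{t+1};\\[2pt]
\text{a \emph{descent}:} & y_t+y_{t+1}>1, & d_t=y_t-y_{t+1}.
\end{array}
\]
The next three lemmas refer to the canonical plan. Each proof changes two consecutive rounds and preserves the state that follows them, so the rest of the gain is unaffected.

\begin{lemma}\label{lem:positive}
Every step is positive.
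\end{lemma}
\begin{proof}
Otherwise let $d_t=-b\le0$ be the last nonpositive step, so that $e=d_{t+1}>0$. Put $x=y_t$ and $y=y_{t+1}=x+b$. Swap the penalty vectors of these two rounds. The plan becomes lexicographically larger, and its gain changes by
\[
D=(b+e)g(x)-b\,g(x-e)-e\,g(y).
\]
It suffices to show that $D\ge0$. This is trivial if $b=0$, and follows from concavity if $x\ge e$. In the remaining case round $t$ is a descent, so $x+y>1\ge e$, and both $x$ and $e-x$ lie in $[0,y]$. Since $g(s)\ge s\,g(y)/y$ on that interval,
\[
(b+e)g(x)+b\,g(e-x)\ge\big[(b+e)x+b(e-x)\big]\frac{g(y)}y=e\,g(y).\qedhere
\]
\end{proof}

\subsection{The transitional phase}
\begin{lemma}\label{lem:descent}
If $t\le T-2$ and $y_{t+1}=y_t-d_t$, in particular if round $t$ is a descent, then round $t+1$ is greedy.
\end{lemma}
\begin{proof}
Put $x=y_t$, $y=y_{t+1}$, $d=d_t$, and suppose that $e=d_{t+1}<1$. Replace the steps $(d,e)$ by $(d+e-1,1)$, which is admissible by Lemma~\ref{lem:positive}. The middle state becomes $y+1-e$, and the gain changes by
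\[
g(y+1-e)-(1-e)g(x)-e\,g(y).
\]
This is positive by (\ref{eq:jensen}), because $(1-e)x+ey=y+(1-e)d\le y+1-e$.
\end{proof}

\subsection{The rotational phase}
\begin{lemma}\label{lem:crossing}
A crossing is never followed by a descent.
\end{lemma}
\begin{proof}
Suppose that a crossing $x\to y$ is followed by a descent $y\to z$. Then $x\le1-y<z<y\le1$. Replace the middle state by $1-z$, using the steps $(x+1-z,1)$. The gain changes by
\[
g(1-z)-(y+z-1)g(x)-(y-z)g(y).
\]
This is positive by (\ref{eq:jensen}). Indeed, the weights $y+z-1$ and $y-z$ are positive with sum $2y-1\le1$, and $(y+z-1)x+(y-z)y\le x+y-z\le1-z$.
\end{proof}

\subsection{The last non greedy round}
\begin{theorem}\label{thm:main}
Problem~\ref{prob} has an optimal plan that is greedy in all rounds except at most one. More precisely, the canonical plan satisfies one of the following.
\begin{enumerate}[label=(\Alph*)]
\item Every round after round $0$ is greedy.
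\item The only non greedy round is round $n+1\le T-2$. In this case $\theta>1/2$, and that round is a crossing from $1-\theta$ to a state $u\in[1/2,\theta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that (A) fails. Let $t$ be the last non greedy round, so that $1\le t\le T-2$, and put $v=y_t$, $u=y_{t+1}$. By Lemma~\ref{lem:descent}, round $t-1$ is a crossing and $v>0$. By Lemma~\ref{lem:crossing}, round $t$ is a crossing too, so $v+u=d_t<1$.

\emph{Step 1: $u\ge1/2$.} The rounds from $t$ onwards gain $(v+u)g(v)+G_{T-t-1}(u)$. If $u<1/2$, a slightly larger $u$ gains more.

\emph{Step 2: round $t-1$ is greedy.} Rounds $t-1$ and $t$ gain $(y_{t-1}+v)g(y_{t-1})+(v+u)g(v)$. If $y_{t-1}+v<1$, a slightly larger $v$ is admissible and gains more.

Therefore $y_{t-1}=q$, where $q=1-v$ and $1/2\le u<q<1$. If $t=1$, this is (B). Assume from now on that $t\ge2$.

\emph{Step 3: round $t-2$ is a descent.} Otherwise $x=y_{t-2}\le v$. Replace the three crossings $x\to q\to v\to u$ by the crossings $x\to u\to1-u\to u$. The gain changes by
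\[
c(u)-c(q)+(q-u)\big[g(v)-g(x)\big]>0,
\]
a contradiction. By Lemma~\ref{lem:crossing}, rounds $0,\ldots,t-2$ are now all descents. By Lemma~\ref{lem:descent}, rounds $1,\ldots,t-1$ are greedy, and their states are $q+t-2,\ldots,q+1,q$.

\emph{Step 4: round $0$ is greedy.} Otherwise increase both $d_0$ and $d_t$ by a small $\epsilon$. The states $y_1,\ldots,y_{t-1}$ fall by $\epsilon$, the state $y_t$ rises by $\epsilon$, and $y_{t+1}$ is unchanged. The derivative of the gain at $\epsilon=0$ is
\[
\Big[g(a)-\sum_{j=1}^{t-2}g'(q+j)\Big]-g'(q)+g(v)+(v+u)g'(v).
\]
Since $g'(q+j)\le g(q+j)-g(q+j-1)$ and $q+t-2\le a$, the bracket is at least $g(q)$. Since $v<q$, we also have $g(q)+g(v)\ge q\,g'(q)+v\,g'(v)\ge g'(q)$. So the derivative is positive, a contradiction.

Thus $a=q+t-1$, that is, $\theta=q$ and $t=n+1$. This is (B).
\end{proof}

Either alternative leaves one free variable, so the reduction is complete. The rest of the paper works out its consequences.

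\subsection{The error of the greedy plan}
Let $L_{\max}$ and $L_{\rm gr}$ be the losses caused by an optimal plan and by the greedy plan. They are equal when $a\ge T-1/2$, as Theorem~\ref{thm:patterns} will show. For longer games we obtain the bound stated in \cite[Section~6.6]{AL}. Put
\[
\Delta=\max c-\min c=2g(1/2)-g(1)=\frac2{1+\sqrt\beta}-\frac12-\frac1{1+\beta}.
\]

\begin{corollary}\label{cor:error}
Let $a\le T$, $r=\max\{1,\lceil a\rceil\}$ and $q=a-r+1$. Then
\[
L_{\max}-L_{\rm gr}\le g(a)-g(q)+\Big\lceil\frac{T-r}2\Big\rceil\Delta\le w-\frac12+\Big\lceil\frac{T-r}2\Big\rceil\Delta .
\]
\end{corollary}
\begin{proof}
In case (B), the canonical plan gains no more than the greedy plan up to round $r$. Afterwards its excess is $G_m(u)-G_m(q)\le\lfloor m/2\rfloor\Delta$, where $m=T-r-1$ and $u<q$.

In case (A), put $s=1-d_0\in[0,1)$. The excess in round $0$ is $-s\,g(a)$. In round $t=1,\ldots,r-1$ it is at most $g(a-t+1)-g(a-t)$, and these bounds sum to $g(a)-g(q)$. From round $r$ the two plans rotate, starting at $z=|q-1+s|$ and $1-q$ respectively, and each full cycle contributes at most $\Delta$. An unpaired last round contributes $g(z)-g(1-q)$. If this is positive, then $z=q-1+s\le s$, and together with round $0$ it contributes
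\[
g(z)-g(1-q)-s\,g(a)\le g(z)-z\,c(q)\le g(z)-z\,g(1)\le c(z)-g(1)\le\Delta .
\]
Here we used $c(q)\ge g(1)$ and $g(1-z)\ge(1-z)g(1)$.
\end{proof}

\section{Equal initial weights}
\begin{corollary}\label{cor:equal}
For $w=1/2$, the first option penalties $(x^*,0,1,0,1,\ldots)$ are optimal, and $L_{\max}=T/2+G_{T-1}(2x^*-1)$, where $x^*$ is as follows.
\begin{enumerate}
\item If $T$ is odd, then $x^*=3/4$, and so $L_{\max}=1/2+(T-1)/(1+\sqrt\beta)$.
\item If $T=2k$ and $k\le(1+\beta)^2/(1-\beta)^2$, then $x^*=1$.
\item If $T=2k$ and $k$ is larger, then
\[
x^*=\frac1{2\ln\beta}\,\ln\frac{(1-\beta)\sqrt{\beta^3k(k-1)}-\beta^2}{\beta+k-\beta k}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Here $a=0$, so (A) holds and the gain is the concave function $G_{T-1}(u)$ of $u=d_0=2\ell_1^0-1$. For odd $T$ it is a multiple of $c(u)$, and $u=1/2$ is optimal. For $T=2k$ we use $g'(u)=\eta\beta^u/(1+\beta^u)^2$. The derivative $k\,g'(u)-(k-1)g'(1-u)$ then has the sign of
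\[
\sqrt k\,(\beta^u+\beta)-\sqrt{\beta(k-1)}\,(1+\beta^u).
\]
This is positive at $u=1/2$. It is nonnegative at $u=1$ exactly when $k(1-\beta)^2\le(1+\beta)^2$. Otherwise it vanishes in $(1/2,1)$, and solving for $\beta^{1+u}=\beta^{2x^*}$ gives the formula.
\end{proof}
The factor $2$ in front of $\ln\beta$ is missing from the formula printed in \cite[Section~7]{AL}. For $\beta=0.6$, part~2 gives the threshold $T\le32$ observed there.

\section{The optimal adversarial algorithm}
We now express the result in terms of the first option penalties $(\ell_1^0,\ell_1^1,\ldots)$. Define the following patterns, each cut off after $T$ entries:
\[
A_k(\delta)=(1-\delta,\underbrace{1,\ldots,1}_{k},0,1,0,\ldots),\qquad
B(\delta)=(\underbrace{1,\ldots,1}_{n+1},\delta,1,0,1,\ldots).
\]
The greedy plan is $A_n(0)=B(0)$. To choose between the patterns we need one inequality that depends on the exact form of $g$.

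\begin{lemma}\label{lem:half}
For every integer $k\ge0$, we have $\sum_{j=0}^{k-1}g'(j+1/2)<g(k+1/2)$.
\end{lemma}
\begin{proof}
The function $g'$ is a logistic density, with Fourier transform $\int g'(x)e^{i\xi x}dx=(\pi\xi/\eta)/\sinh(\pi\xi/\eta)$. With $\kappa=2\pi^2/\eta$, Poisson summation gives
\[
\sum_{j\ge0}g'(j+1/2)=\frac12+\sum_{m\ge1}(-1)^m\frac{\kappa m}{\sinh\kappa m}<\frac12,
\]
since the terms of the last series alternate and decrease in size. Now subtract the inequality $\sum_{j\ge k}g'(j+1/2)\ge\int_{k+1/2}^\infty g'=1/2-g(k+1/2)$.
\end{proof}

\begin{theorem}\label{thm:patterns}
An optimal plan for Problem~\ref{prob} is found as follows.
\begin{enumerate}[label=(\roman*)]
\item If $a\ge T-1/2$, it is $(1,\ldots,1)$.
\item If $a<T-1/2$ and $\theta\le1/2$, it is $A_n(\delta)$ for some $0\le\delta\le(1-\theta)/2$.
\item If $a<T-1/2$ and $\theta>1/2$, it is either $B(\delta)$ for some $0\le\delta\le(2\theta-1)/4$, or $A_{n+1}(\delta)$ for some $(1-\theta)/2\le\delta\le1/2$.
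\end{enumerate}
On each of these intervals the total loss is a concave function of $\delta$.
\end{theorem}
\begin{proof}
Alternative (B) of Theorem~\ref{thm:main} can occur only in case (iii), and it gives $B(\delta)$ with $\delta=(\theta-u)/2$. So assume (A), and put $x=a-d_0=a-1+2\delta\in[a-1,a)$. If $x\in[k-1,k]$ for an integer $0\le k\le T-1$, the plan is $A_k(\delta)$, up to ties, and its gain is
\begin{equation}
F_k(x)=(a-x)g(a)+\sum_{j=0}^{k-1}g(x-j)+G_{T-1-k}(k-x).
\label{eq:F}
\end{equation}
For $k=T-1$ the last term is absent, and this remains valid for all $x\ge k-1$.

In case (i) take $k=T-1$, and in case (iii) with $x\le n$ take $k=n$. In both situations $a\ge k+1/2$. On the interval $[a-1,x]$ the last term of (\ref{eq:F}) is therefore nonincreasing, and Lemma~\ref{lem:half} gives
\[
F_k'\le-g(a)+\sum_{j=0}^{k-1}g'(j+1/2)<0.
\]
Hence $x=a-1$ and the plan is greedy. In case (iii) with $x>n$ the plan is $A_{n+1}(\delta)$. This proves (i) and (iii).

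In case (ii) we must exclude $x=n+z$ with $0<z<\theta\le1/2$. The point $n-z$ is also reachable, by the step $\theta+z\le1$, and both choices lead to the state $z$ in round $n+1$. By concavity, $g(j+z)-g(j-z)\le2z\,[g(j+z)-g(j-1+z)]$ for $j\ge1$. So choosing $n-z$ improves the gain by
\[
2z\,g(a)-\sum_{j=1}^n\big[g(j+z)-g(j-z)\big]\ge2z\,\big[g(a)-g(n+z)+g(z)\big]>0,
\]
a contradiction.

Finally, (\ref{eq:F}) is concave in $x$. The gain of $B(\delta)$ is a constant plus $(1-2\delta)g(1-\theta)+G_{T-n-2}(\theta-2\delta)$, which is concave as well.
\end{proof}

The adversary thus maximizes at most two concave functions of one variable. Bisection on the derivative locates each maximizer within $\epsilon$ using $O(T\log(1/\epsilon))$ evaluations of $g$ and $g'$.

Theorem~\ref{thm:patterns} covers the list in \cite[Section~9]{AL}, with the transitional phase taken to last $\lceil a\rceil$ rounds, as in the examples there. Pattern~1 of that list ($a>T$) falls under (i). Pattern~2 ($T-1\le a<T$) falls under (i) or under (ii) with $n=T-1$. In the latter case the derivative of the gain with respect to $\delta$ is $2\big[\sum_{j=1}^{T-1}g'(a-j+2\delta)-g(a)\big]$, which decreases with $a$. So the optimal $\delta$ is nonincreasing in $w$ and vanishes beyond a threshold, as observed numerically in \cite{AL}. Pattern~3a is (ii), and pattern~3b is $B(\delta)$.

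For $a<T-1$ and $\theta>1/2$, only pattern~3b is prescribed in \cite{AL}. The second possibility in (iii) cannot be dropped, however.

\begin{example}\label{ex:missing}
Let $\beta=1/9$, $w=80/81$ and $T=3$, so that $a=\log_980$, $n=1$ and $\theta>1/2$. Among the plans $(1,1,\delta)$ the best is the greedy one, with loss
\[
\frac{80}{81}+\frac{80}{89}+\frac{81}{161}<2.39 .
\]
The plan $A_2(1/4)=(3/4,1,1)$ causes the larger loss
\[
\frac{241}{324}+\frac{80}{83}+\frac{80}{107}>2.45 .
\]
\end{example}

\section{Conclusions}
Concavity forces an optimal adversary to descend first and rotate afterwards, and it leaves room for one adjustment only. This gives the exact worst performance of Hedge with two options for any initial weights and any duration. Since Theorem~\ref{thm:main} uses only the shape of $g$, it also holds for any player whose bet is $1/2+g(y)$ for another smooth, odd, strictly increasing function $g$ that is strictly concave on $[0,\infty)$.

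\begin{thebibliography}{ADD24}

\bibitem[ADD24]{ADD}
A.~Assos, Y.~Dagan and C.~Daskalakis.
Maximizing utility in multi-agent environments by anticipating the behavior of other learners.
arXiv:2407.04889, 2024.

\bibitem[AL18]{AL}
M.~E.~Anagnostou and M.~A.~Lambrou.
Playing with and against Hedge.
arXiv:1812.03131, 2018.

\bibitem[FS97]{FS}
Y.~Freund and R.~E.~Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem[GM23]{GM}
X.~Guo and Y.~Mu.
The optimal strategy against Hedge algorithm in repeated games.
arXiv:2312.09472, 2023.

\bibitem[GPS16]{GPS}
N.~Gravin, Y.~Peres and B.~Sivan.
Tight lower bounds for multiplicative weights algorithmic families.
arXiv:1607.02834, 2016.

\bibitem[SV26]{SV}
Y.~Su and E.-V.~Vlatakis-Gkaragkounis.
No coin left behind: Maximizing strategic surplus against no-regret dynamics.
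arXiv:2604.05129, 2026.

\end{thebibliography}

\end{document}
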